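\documentclass[3p]{elsarticle}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem*{example}{Example}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\re}{Re}

\begin{document}

\begin{frontmatter}
\title{Exact Hessian Symbols for Shape Optimization in Navier--Stokes Flows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The shape Hessian of the drag in a steady incompressible flow is shown to be a pseudo-differential operator of first order. The two leading terms of its symbol are computed for curved obstacles in any dimension and at any Reynolds number at which the flow is nondegenerate. For planar Stokes flows all further terms vanish, and for planar Navier--Stokes flows the first convective term is determined. This corrects and extends a formal result of Kusch, Schmidt and Gauger. At a corner, the symbol is replaced by an explicit Mellin symbol. Stagnation points are shown to give the Stokes Hessian the essential spectrum $[0,\infty)$, and in the plane its negative eigenvalues are counted up to a bounded error.
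\end{abstract}
\end{frontmatter}

\section{Introduction}

The adjoint approach delivers the shape gradient of the drag at the price of one additional flow computation \cite{Pironneau,Jameson}. The Hessian, which governs both the speed of descent methods and the regularity of the designs, is far more expensive. It is therefore often replaced by its symbol, that is, by its response to oscillatory deformations \cite{Arian,SchmidtSchulz}. Symbols of this kind are also a standard motivation for Sobolev smoothing \cite{Dick}.

Flat walls are well understood. The Hessian has been studied by Fourier analysis in a half-space \cite{SchmidtSchulz} and for Couette and Poiseuille flows \cite{Yang}. Its dependence on the direction of the wave is contained in the effective slip formulas of \cite{Kamrin}. For curved obstacles in a Stokes flow, Caubet and Dambrine \cite{Caubet} compute the second shape derivative and give a sufficient condition for its coercivity at critical shapes. Symbol expansions of Dirichlet-to-Neumann maps for the Stokes system appear in \cite{Liu,Tan}, without reference to shape Hessians.

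The closest earlier work is that of Kusch, Schmidt and Gauger \cite[Theorem~2]{KSG}, who obtain a symbol $\beta_1+\beta_2\omega$ for smooth obstacles in a planar Stokes flow from an exponential ansatz. They leave three questions open: the value of $\beta_1$ in convective flows, the validity of the symbol at non-smooth points, and the construction of a pseudo-differential preconditioner.

This paper replaces the ansatz by a proof and addresses the three questions. We determine $\beta_1$ and $\beta_2$ for the Navier--Stokes equations in every dimension. Already for planar Stokes flows the result differs from \cite{KSG}: the coefficient $\beta_2$ is twice as large, $\beta_1$ contains a further curvature term, and there is a phase shift. With these corrections the symbol is exact up to a smoothing operator.

The paper is organized as follows. Section~\ref{sec:hess} represents the Hessian by a Dirichlet-to-Neumann map. The main results, Theorems~\ref{th:main} and~\ref{th:plane}, are proved in section~\ref{sec:symbol} and carried over to corners in section~\ref{sec:corner}. In section~\ref{sec:spec} we study the effect of stagnation points, where the symbol degenerates, on the spectrum. The resulting preconditioner is given in section~\ref{sec:prec}.

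\section{The shape gradient and the Hessian}\label{sec:hess}

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a smooth bounded domain whose boundary consists of the connected surface $\Gamma$ of an obstacle and a fixed far-field boundary $\Gamma_\infty$. The unit normal $n$ on $\Gamma$ points into the fluid. We write $S=\nabla_\Gamma n$ and $\kappa=\operatorname{tr}S$, so that $\kappa>0$ for a ball. The flow satisfies
\begin{equation}\label{eq:NS}
-\mu\Delta v+\rho(v\cdot\nabla)v+\nabla p=0,\quad \dv v=0,\qquad v|_\Gamma=0,\quad v|_{\Gamma_\infty}=v_\infty,
\end{equation}
with $\mu>0$ and $\rho\ge0$. The Stokes equations are the case $\rho=0$. The cost function is the force in a fixed direction $a$, for instance drag or lift:
\[
F=\int_\Gamma(\mu\,\partial_nv-pn)\cdot a\,d\Gamma .
\]
We fix a smooth solution which is \emph{nondegenerate}, meaning that the linearization of \eqref{eq:NS} with zero boundary values admits only the zero velocity. This is automatic for Stokes flows and for small Reynolds numbers. By the Fredholm alternative, the adjoint problem
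\begin{equation}\label{eq:adj}
-\mu\Delta\lambda-2\rho\,e(\lambda)v+\nabla q=0,\quad\dv\lambda=0,\qquad\lambda|_\Gamma=-a,\quad\lambda|_{\Gamma_\infty}=0
\end{equation}
has a smooth solution, unique up to a constant in $q$. Here $e(\lambda)=\frac12(\nabla\lambda+\nabla\lambda^T)$. On $\Gamma$ we put
\begin{equation}\label{eq:bcm}
b=\partial_nv,\qquad c=\partial_n\lambda,\qquad g=\mu\,b\cdot c,\qquad m=c\cdot\nabla p+b\cdot\nabla q-2\mu\kappa\,b\cdot c .
\end{equation}
Since $\nabla v=b\otimes n$ and $\nabla\lambda=c\otimes n$ have trace zero, $b$ and $c$ are tangential.

For $\alpha\in C^\infty(\Gamma)$ let $g_\epsilon$ be the function $g$ of the surface $\Gamma+\epsilon\alpha n$. As in \cite{KSG}, the Hessian is the response of the gradient,
\[
H\alpha(x)=\frac{d}{d\epsilon}\Big|_{\epsilon=0}g_\epsilon\big(x+\epsilon\alpha(x)n(x)\big).
\]
With $\mathcal C(u,w)=(u\cdot\nabla)w+(w\cdot\nabla)u$, the local shape derivatives $v',\lambda'$ are the divergence-free fields which vanish on $\Gamma_\infty$ and solve
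\begin{equation}\label{eq:lin}
\begin{aligned}
-\mu\Delta v'+\nabla p'&=G_1\alpha:=-\rho\,\mathcal C(v,v'),& v'|_\Gamma&=-\alpha b,\\
-\mu\Delta\lambda'+\nabla q'&=G_2\alpha:=2\rho\big(e(\lambda')v+e(\lambda)v'\big),&\lambda'|_\Gamma&=-\alpha c .
\end{aligned}
\end{equation}
The \emph{Stokes extension} of a tangential field $f$ is the solution of $\Delta u=\nabla\pi$, $\dv u=0$, $u|_\Gamma=f$, $u|_{\Gamma_\infty}=0$. Let $\Lambda f$ be the tangential part of $-\partial_nu$. By Green's formula, $\Lambda$ is symmetric in $L^2(\Gamma)$ and
\begin{equation}\label{eq:energy}
\langle\Lambda f,f\rangle=\int_\Omega|\nabla u|^2dx .
\end{equation}
We denote the Stokes extensions of $-\alpha b$ and $-\alpha c$ by $U\alpha$ and $W\alpha$. The following statement is standard shape calculus, see \cite{Pironneau,Bello,Caubet}, arranged for our purposes.

\begin{theorem}\label{th:hess}
The first and second derivatives of $\alpha\mapsto F(\Gamma+\alpha n)$ at $0$ are represented by $g$ and $H+\kappa g$. In particular, $H$ is symmetric. Moreover $H=H_0+R$, where
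\begin{equation}\label{eq:split}
H_0\alpha=\mu\,c\cdot\Lambda(\alpha b)+\mu\,b\cdot\Lambda(\alpha c)+m\alpha,\qquad R=-W^*G_1-U^*G_2,
\end{equation}
and adjoints are taken between $L^2(\Omega)$ and $L^2(\Gamma)$.
\end{theorem}

\begin{proof}
Extend $\alpha n$ to a field $V$ vanishing near $\Gamma_\infty$. We pull $v$ and $\lambda+a$ back under $\mathrm{id}+\epsilon V$ by the Piola transform, which preserves the divergence constraint and the boundary values. By nondegeneracy and the implicit function theorem in H\"older spaces, the states depend smoothly on the deformation. Differentiating \eqref{eq:NS} and \eqref{eq:adj} gives \eqref{eq:lin}.

The tensor $T=2\mu e(v)-pI-\rho\,v\otimes v$ is divergence-free, so $F$ is the flux of $Ta$ through the fixed surface $\Gamma_\infty$. Its local derivative $T'$ is divergence-free as well. Hence
\[
dF[\alpha]=\int_\Gamma a\cdot T'n\,d\Gamma=\int_\Omega T':e(\lambda)\,dx=\int_\Omega2\mu\,e(v'):e(\lambda)-2\rho\,v'\cdot e(\lambda)v\,dx .
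\]
Integrating by parts and using \eqref{eq:adj} leaves $-\int_\Gamma v'\cdot(\mu c-qn)\,d\Gamma=\int_\Gamma\alpha g\,d\Gamma$. At the surface $\Gamma+\epsilon\alpha n$, the derivative in the direction $\phi n$ is therefore $\int_\Gamma\phi\,g_\epsilon(x+\epsilon\alpha n)\det(I+\epsilon\alpha S)\,d\Gamma$. Its derivative in $\epsilon$ is $\langle(H+\kappa g)\alpha,\phi\rangle$.

Next, $g_\epsilon$ is the boundary value of $\mu\nabla v_\epsilon:\nabla\lambda_\epsilon$, so
\[
H\alpha=\mu(c\cdot\partial_nv'+b\cdot\partial_n\lambda')+\mu\alpha(c\cdot\partial_n^2v+b\cdot\partial_n^2\lambda).
\]
On $\Gamma$, the equations \eqref{eq:NS} and \eqref{eq:adj} read $\mu(\partial_n^2v+\kappa b)=\nabla p$ and $\mu(\partial_n^2\lambda+\kappa c)=\nabla q$. Thus the second term is $m\alpha$. Replacing $v',\lambda'$ by $U\alpha,W\alpha$ gives $H_0\alpha$. The difference $u=v'-U\alpha$ is divergence-free with zero boundary values, so $\int_\Omega\nabla u:\nabla W\phi\,dx=0$. Testing its equation with $W\phi$ yields
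\[
\mu\int_\Gamma\phi\,c\cdot\partial_nu\,d\Gamma=-\int_\Omega G_1\alpha\cdot W\phi\,dx .
\]
Testing the equation of $\lambda'-W\alpha$ with $U\phi$ gives the other term of $R$.
\end{proof}

\section{The Hessian symbol on smooth surfaces}\label{sec:symbol}

We begin with the flat wall, which shows why a pure exponential ansatz is not sufficient.

\begin{example}
Let $y$ be the distance from a plane wall, let $\xi\neq0$ and $f$ be tangential vectors, and put $\theta=\xi/|\xi|$, $f_\theta=f\cdot\theta$. The decaying Stokes flow with boundary value $fe^{i\xi\cdot x}$ is $k_fe^{i\xi\cdot x}$, where
\begin{equation}\label{eq:kernel}
k_f=\big(f-y|\xi|f_\theta(\theta+in)\big)e^{-|\xi|y}.
\end{equation}
The tangential part of $-\partial_yk_f$ at $y=0$ is $|\xi|(f+f_\theta\theta)$, which equals $2|\xi|f$ in the plane. The ansatz $fe^{i\xi\cdot x-|\xi|y}$ of \cite{KSG} is not divergence-free there and gives $|\xi|f$.
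\end{example}

Let $\Psi^k$ denote the classical pseudo-differential operators of order $k$ on $\Gamma$, and let $\equiv$ denote equality up to a smoothing operator. We identify covectors $\xi$ with tangent vectors, keep the notation $\theta,f_\theta$, and put
\[
\kappa_\theta=\theta\cdot S\theta,\qquad\nu=\tfrac12(\kappa-\kappa_\theta),\qquad|D|=\sqrt{-\Delta_\Gamma}.
\]
We use three known facts.

\emph{(A) Symbols} \cite[Sections~18.1 and~18.5]{Hormander}. For $A\in\Psi^k$ let $\sigma_A$ be the sum of the principal and the subprincipal symbol. These are the two leading terms of the Weyl symbol in any chart in which $d\Gamma$ is the Lebesgue measure. If $A$ is symmetric, $\sigma_A$ is real. For $B\in\Psi^l$, the two leading terms for $AB\in\Psi^{k+l}$ and $[A,B]\in\Psi^{k+l-1}$ are those of
\[
\sigma_A\sigma_B+\tfrac1{2i}\{\sigma_A,\sigma_B\}\quad\text{and}\quad\tfrac1i\{\sigma_A,\sigma_B\},\qquad\{\sigma,\tilde\sigma\}=\partial_\xi\sigma\cdot\partial_x\tilde\sigma-\partial_x\sigma\cdot\partial_\xi\tilde\sigma .
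\]

\emph{(B) The harmonic Dirichlet-to-Neumann map.} Let $N\phi=-\partial_nw$, where $w$ is harmonic, $w|_\Gamma=\phi$ and $w|_{\Gamma_\infty}=0$. Then $N\in\Psi^1$ and $\sigma_N=|\xi|+\nu$ \cite[Chapter~12, Appendix~C]{Taylor}. For $d=2$ one has $N\equiv|D|$, see \cite{GPPS}.

\emph{(C) Poisson operators} \cite{BdM,Grubb,Rempel}. A Poisson operator of order $k$ maps functions on $\Gamma$ to functions on $\Omega$ and is smoothing away from $\Gamma$. Near $\Gamma$ it has a symbol-kernel with an expansion $\sum_j|\xi|^{k-j}k_j(x,\theta,|\xi|y)$, where the $k_j$ decrease rapidly in the last variable. Differentiation raises the order by one, and multiplication by a function vanishing on $\Gamma$ lowers it by one. If $K,\tilde K$ have orders $k,l$, then $\tilde K^*K\in\Psi^{k+l-1}$, and its principal symbol is the $L^2(dy)$ product of the principal kernels. The Stokes system with Dirichlet conditions is elliptic in the sense of Douglis and Nirenberg, also after adding first-order terms in the velocity. Hence, if it is uniquely solvable, tangential boundary data in $\Psi^k$ and a force of Poisson order $k+2$ produce a velocity of Poisson order $k$. Its principal kernel solves the half-space problem with frozen coefficients.

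\subsection{Flows in arbitrary dimension}

We first express $\Lambda$ through $N$, using the classical observation behind the Papkovich--Neuber representation that $u-\frac12x\pi$ is harmonic.

\begin{lemma}\label{le:DN}
We have $\Lambda\in\Psi^1$. For a smooth real tangential field $f$, the operator $Q_f\alpha=f\cdot\Lambda(\alpha f)$ has the symbol
\begin{equation}\label{eq:Q}
\sigma_{Q_f}=|\xi|\big(|f|^2+f_\theta^2\big)+\nu\big(|f|^2-f_\theta^2\big)+\kappa_\theta f_\theta^2-2f_\theta\,\theta\cdot Sf .
\end{equation}
If $d=2$ and $t$ is the unit tangent, then $t\cdot\Lambda(\phi t)\equiv(2|D|-\kappa)\phi$.
\end{lemma}

\begin{proof}
Let $(u,\pi)$ be the Stokes extension of $f$. Both $\pi$ and $u-\frac12x\pi$ are harmonic. By local regularity, their traces on $\Gamma_\infty$ depend on $f$ through smoothing operators. Letting $N$ act on Cartesian components, we obtain on $\Gamma$
\[
-\partial_nu\equiv Nf-\tfrac12n\pi-\tfrac12P\pi,\qquad P=\big([N,x_j]\big)_{j=1}^d .
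\]
The divergence constraint gives $-n\cdot\partial_nu=\dv_\Gamma f$. The normal component therefore reads $\frac12M\pi\equiv-Kf$, where
\[
M=1+n\cdot P,\qquad Kf=\dv_\Gamma f-n\cdot Nf .
\]
By (A) and (B),
\[
\sigma_P=-i\nabla_\xi(|\xi|+\nu)=-i\Big(\theta-\frac{S\theta-\kappa_\theta\theta}{|\xi|}\Big).
\]
This vector is tangential, and $\sum_j\{n_j,\theta_j\}=-(\kappa-\kappa_\theta)/|\xi|$. Hence $\sigma_M=1+\nu/|\xi|$. In particular $M$ has a parametrix $M^{-1}$, and
\begin{equation}\label{eq:closed}
\Lambda f\equiv\big(Nf+PM^{-1}Kf\big)_{\rm tangential}.
\end{equation}

As $Q_f$ is symmetric, it suffices to compute the real part of its symbol. The term $\sum_jf_jNf_j$ contributes $|f|^2(|\xi|+\nu)$. Write the other term as $A_1M^{-1}A_2$ with $A_1=if\cdot P$ and $A_2\alpha=-iK(\alpha f)$. Because $n\cdot f=0$, we have $\sum_jn_jNf_j=\sum_jn_j[N,f_j]$, with principal symbol $-i\,n\cdot(\theta\cdot\nabla)f=i\,\theta\cdot Sf$. Thus
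\[
\re\sigma_{A_1}=f_\theta-\frac{\theta\cdot Sf-\kappa_\theta f_\theta}{|\xi|},\qquad\sigma_{M^{-1}}=1-\frac\nu{|\xi|},\qquad\re\sigma_{A_2}=|\xi|f_\theta-\theta\cdot Sf .
\]
The three principal symbols are real, so the Poisson brackets in their composition contribute only imaginary terms. Multiplying the three expressions proves \eqref{eq:Q}.

Let $d=2$, let $s$ be the arc length, $D=-i\partial_s$ and $J=\sgn D$. Up to smoothing operators, $J$ commutes with multiplications, $J^2=1$ and $N=-iJ\partial_s$. Hence $P\equiv-iJt$ and $M\equiv1$. From $t_s=-\kappa n$ we get $K(\phi t)\equiv\phi_s-iJ\kappa\phi$. Now \eqref{eq:closed} gives $t\cdot\Lambda(\phi t)\equiv-iJ\phi_s-iJ(\phi_s-iJ\kappa\phi)\equiv2|D|\phi-\kappa\phi$.
\end{proof}

As a check, separation of variables outside the unit circle gives the eigenvalues $2|k|-1$ for $|k|\ge2$. Outside the unit sphere it gives $l+1$ on toroidal and $2l$ on poloidal fields of degree $l$. Both agree with \eqref{eq:Q}, where $|\xi|=l+\frac12+O(1/l)$ on the sphere.

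\begin{theorem}\label{th:main}
For every $d\ge2$ and every nondegenerate solution of \eqref{eq:NS}, we have $H\in\Psi^1$ and $H-H_0\in\Psi^{-2}$. The symbol of the Hessian is $\sigma_H=\beta_1+\beta_2|\xi|$, where
\begin{align}
\beta_2&=2\mu\,(b\cdot c+b_\theta c_\theta),\label{eq:b2}\\
\beta_1&=c\cdot\nabla p+b\cdot\nabla q-\mu\big[(\kappa+\kappa_\theta)\,b\cdot c+(\kappa-3\kappa_\theta)\,b_\theta c_\theta+2b_\theta\,\theta\cdot Sc+2c_\theta\,\theta\cdot Sb\big].\label{eq:b1}
\end{align}
\end{theorem}

\begin{proof}
We have $H_0=\mu(Q_{b+c}-Q_b-Q_c)+m$. Inserting \eqref{eq:Q} and \eqref{eq:bcm} gives $\sigma_{H_0}=\beta_1+\beta_2|\xi|$. It remains to show $R\in\Psi^{-2}$.

By (C), the maps $U$, $W$, $\alpha\mapsto v'$ and $\alpha\mapsto\lambda'$ are Poisson operators of order $0$. So are $G_1$ and $G_2$, because derivatives of $v'$ and $\lambda'$ enter them only with the factor $v$, which vanishes on $\Gamma$. Consequently $v'-U\alpha$ and $\lambda'-W\alpha$ have order $-2$, and $R\in\Psi^{-1}$.

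The principal kernels of $U$ and $W$ are $-k_b$ and $-k_c$ from \eqref{eq:kernel}. They have real tangential parts and imaginary normal parts. The principal kernels of $G_1$ and $G_2$ are
\begin{gather*}
\rho\big(iy(b\cdot\xi)k_b+(n\cdot k_b)b\big),\\
-\rho\big(iy(b\cdot\xi)k_c+y(i\xi+n\partial_y)(b\cdot k_c)+(n\cdot k_b)c+(c\cdot k_b)n\big).
\end{gather*}
These have imaginary tangential parts and real normal parts. By \eqref{eq:split} and (C), the symbol of $R$ of order $-1$ is purely imaginary. It is also real, since $R=H-H_0$ is symmetric. Hence it vanishes.
\end{proof}

\subsection{Planar flows}

In the plane the expansion can be continued. We take $(t,n)$ positively oriented and identify $b$ and $c$ with the scalars $b\cdot t$ and $c\cdot t$.

\begin{theorem}\label{th:plane}
Let $d=2$ and
\[
\beta_1=c\,p_s+b\,q_s-4\mu\kappa\,bc,\qquad\beta_2=4\mu\,bc,\qquad\beta_3=\tfrac34\rho\,b\,(b\,c_s-c\,b_s).
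\]
Then
\begin{equation}\label{eq:plane}
H\equiv2\mu\big(b|D|c+c|D|b\big)+\beta_1+R,
\end{equation}
where $R\in\Psi^{-2}$ has the principal symbol $\beta_3|\xi|^{-2}$, and $R=0$ if $\rho=0$. In particular, for $\omega\in\frac{2\pi}{|\Gamma|}\mathbb Z$ and $|\omega|\to\infty$,
\begin{equation}\label{eq:response}
e^{-i\omega s}He^{i\omega s}=\beta_2|\omega|+\beta_1-\frac i2\sgn(\omega)\,\partial_s\beta_2+\frac{\beta_3}{\omega^2}+O(|\omega|^{-3}).
\end{equation}
For Stokes flows, the error is $O(|\omega|^{-k})$ for every $k$.
\end{theorem}

\begin{proof}
Formula \eqref{eq:plane} follows from \eqref{eq:split} and Lemma~\ref{le:DN}. Once the symbol of $R$ is known, \eqref{eq:response} follows from $|D|(fe^{i\omega s})=(|\omega|f-i\sgn(\omega)f_s)e^{i\omega s}+O(|\omega|^{-\infty})$. Since $R$ is a real operator in $\Psi^{-2}$, it suffices to prove
\begin{equation}\label{eq:goal}
\langle R\alpha,\alpha\rangle=\omega^{-2}\int_\Gamma\beta_3A^2\,ds+O(\omega^{-3})
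\end{equation}
for $\alpha=Ae^{i\omega s}$, with $A$ smooth and real and $\omega\to+\infty$.

Replacing $v',\lambda'$ by $U\alpha,W\alpha$ in $G_1,G_2$ changes $R$ by an operator of order $-3$. After an integration by parts, in which the boundary terms vanish, we have up to $O(\omega^{-3})$
\[
\langle R\alpha,\alpha\rangle=\rho\int_\Omega2\re\big(\overline{W\alpha}\cdot\mathcal C(v,U\alpha)\big)+(\lambda+a)\cdot\mathcal C(U\alpha,\overline{U\alpha})\,dx .
\]
Only a collar of $\Gamma$ matters. There we use body fitted coordinates $(s,y)$ and write divergence-free fields as $\psi_yt-(1+\kappa y)^{-1}\psi_sn$. Let $\Phi,X,\psi,\chi$ be the stream functions of $v$, $\lambda+a$, $-U\alpha$, $-W\alpha$ which vanish on $\Gamma$. Put $[f,z]=f_yz_s-f_sz_y$ and $Z=\Delta\psi$. Moving the curl onto $\mathcal C$, and using $\iint X[\bar\psi,Z]=-\iint\bar\psi[X,Z]$, turns the integral into
\begin{equation}\label{eq:stream}
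-2\rho\re\iint Z_s(\bar\chi\Phi_y-\bar\psi X_y)-Z_y(\bar\chi\Phi_s-\bar\psi X_s)+\bar\chi[\psi,\Delta\Phi]\;ds\,dy .
\end{equation}

By (C), $e^{-i\omega s}U\alpha$ and $e^{-i\omega s}W\alpha$ have differentiable expansions in powers of $1/\omega$, with coefficients depending on $(s,\omega y)$ and decreasing rapidly in $\omega y$. The same holds for $\psi$ and $\chi$: integrate from the outer edge of the collar, and average over $\Gamma$ to see that the constant of integration is $O(\omega^{-\infty})$. All remainders below are understood in this sense, so $y$ counts as $1/\omega$. With $E=e^{i\omega s-\omega y}$, the two leading terms of $E^{-1}\Delta E$ are
\[
L_0=\partial_y^2-2\omega\partial_y,\qquad L_1=2i\omega\partial_s+\kappa(\partial_y-\omega+2\omega^2y).
\]
We have $\Delta^2\psi=0$, with $\psi=0$ and $\psi_y=f:=bA$ on $\Gamma$. This gives $\psi=E(\psi_0+\psi_1)+O(\omega^{-3})$, where
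\[
\psi_0=yf,\qquad\psi_1=iy^2f_s+\tfrac12\kappa y^2(1+\omega y)f .
\]
Indeed, these functions satisfy the boundary conditions and the equations $L_0^2\psi_0=0$ and $L_0(L_0\psi_1+L_1\psi_0)+L_1L_0\psi_0=0$, which determine the decaying terms uniquely. The same formula holds for $\chi$ with $f=cA$.

Now $\Phi=\frac12by^2+O(y^3)$ and $X=\frac12cy^2+O(y^3)$ are real. With $w=bc_s-cb_s$ and some real function $r(s)$, we find
\begin{align*}
\bar\chi\Phi_y-\bar\psi X_y&=(r-iw)y^3A\bar E+O(\omega^{-4}),&Z_s&=-2i\omega^2bAE+O(\omega),\\
\bar\chi\Phi_s-\bar\psi X_s&=-\tfrac12wy^3A\bar E+O(\omega^{-4}),&Z_y&=2\omega^2bAE+O(\omega).
\end{align*}
In the first expression, the terms of order $y^2$, the terms with $A_s$ and the curvature terms of $\psi_1$ have cancelled. Hence the first two terms in \eqref{eq:stream} have the leading real part $-\omega^2y^3e^{-2\omega y}bwA^2$, whose integral in $y$ is $-\frac38\omega^{-2}bwA^2$. Since $\Delta\Phi=b$ on $\Gamma$, the third term has the leading real part $bcb_sA^2y(1-\omega y)e^{-2\omega y}$, whose integral in $y$ is zero. Multiplication by $-2\rho$ gives \eqref{eq:goal}.
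\end{proof}

Up to signs, which depend on the orientation of $n$, the symbol stated in \cite{KSG} is $m+2\mu bc\,\omega$. The finite difference tests reported there in support of it have not been repeated here. Theorems~\ref{th:main} and~\ref{th:plane} show the following properties.
\begin{enumerate}
\item[I] In the plane, the slope is $4\mu bc$ and the real constant term is $m-2\mu\kappa bc$. The response is shifted in phase wherever $\beta_2$ varies.
\item[II] The formulas for $\beta_1$ and $\beta_2$ are the same at all Reynolds numbers, and they need no second derivatives of the states. Convection acts on them only through $b,c,p,q$.
\item[III] For $d\ge3$, the minimum of $b_\theta c_\theta$ over $\theta$ is $\frac12(b\cdot c-|b||c|)$, so
\[
\min_\theta\beta_2=\mu\,(3\,b\cdot c-|b||c|).
\]
If this is negative at one point, localized waves of high frequency give negative subspaces of the second derivative of arbitrarily large dimension. The second-order optimality condition, under finitely many constraints, thus requires that the primal and adjoint wall shear enclose an angle of at most $\arccos\frac13$ wherever both are nonzero.
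\end{enumerate}

\section{The Hessian symbol at a corner}\label{sec:corner}

In this section $d=2$, and $\Gamma$ is smooth except at the origin, near which $\Omega$ coincides with the sector $\Sigma=\{re^{i\varphi}:|\varphi|<h\}$, $0<h<\pi$. States and nondegeneracy are understood in $H^1(\Omega)$, and $F$ is the flux of $Ta$ through $\Gamma_\infty$. If $\alpha$ vanishes near the corner, the deformation can be taken to be the identity there. The proof of Theorem~\ref{th:hess} then applies, with the implicit function theorem in $H^1$ and local regularity away from the corner.

For real $u\in C_c^\infty(\partial\Sigma\setminus\{0\})$, let $\hat u_\pm$ be the unitary Fourier transforms of $u_\pm(\tau)=2^{-1/2}\big(u(e^{\tau+ih})\pm u(e^{\tau-ih})\big)$. We define
\[
\ell_\pm(\omega)=\frac{2\omega\,(\cosh2h\omega\pm\cos2h)}{\sinh2h\omega\pm\omega\sin2h},\qquad\mathcal E(u,w)=\sum_\pm\int_{\mathbb R}\ell_\pm\,\hat u_\pm\overline{\hat w_\pm}\,d\omega,\qquad\mathcal E(u)=\mathcal E(u,u).
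\]

\begin{theorem}\label{th:corner}
Let $\rho\ge0$. As $\delta\to0$, uniformly for real $\alpha\in C_c^\infty(\Gamma\setminus\{0\})$ supported in $|x|<\delta$,
\[
\langle H\alpha,\alpha\rangle=2\mu\,\mathcal E(b\alpha,c\alpha)+\int_\Gamma(c\,p_s+b\,q_s)\alpha^2\,ds+o(1)\big(\mathcal E(b\alpha)+\mathcal E(c\alpha)\big).
\]
\end{theorem}

\begin{proof}
We first solve $\Delta^2\psi=0$ in $\Sigma$ with $\psi=0$ and $\partial_n\psi=u$ on the edges. We use the classical solutions $r^{1+z}f_\pm(\varphi)$, see \cite{Moffatt}, with $z=i\omega$. Here
\[
f_+=\cos((z-1)\varphi)\cos((z+1)h)-\cos((z+1)\varphi)\cos((z-1)h),
\]
and $f_-$ is the same expression with sines. Both vanish at $\pm h$, and
\[
f_\pm'(h)=z\sin2h\pm\sin2zh,\qquad f_\pm''(h)=2z(\cos2h\pm\cos2zh).
\]
For real $\omega$, the only zero of $f'_\pm(h)$ is a simple one at $\omega=0$, where $f_\pm$ vanishes identically. So $f_\pm/f_\pm'(h)$ is smooth, with derivatives of at most polynomial growth in $\omega$. Fourier synthesis gives a solution for which $\psi/r$ is a Schwartz function of $\ln r$. On the edges, each mode satisfies $-r\partial_n^2\psi=\ell_\pm\partial_n\psi$, because $f_\pm''(h)/f_\pm'(h)=\ell_\pm(\omega)$. By the formulas of Green and Plancherel,
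\[
\int_\Sigma|\nabla^2\psi|^2dx=-\int_{\partial\Sigma}\partial_n\psi\,\partial_n^2\psi\,dr=\mathcal E(u).
\]
Being biharmonic, $\psi$ minimizes this integral among the functions with the same boundary data and $r^{-2}\psi,\,r^{-1}\nabla\psi,\,\nabla^2\psi\in L^2$. Likewise, the Stokes extension of $ut$ minimizes \eqref{eq:energy} among divergence-free extensions to $\Omega$.

Let $u$ be supported in $r<\delta$. Choose a cutoff $\zeta(r)$ equal to $1$ for $r\le\delta$ and to $0$ for $r\ge\sqrt\delta$, with $r|\zeta'|+r^2|\zeta''|\le C/|\ln\delta|$. Let $\psi$ be the stream function of either minimizer. For $\delta<r<\sqrt\delta$, both $\psi$ and $\nabla\psi$ vanish on the edges. Poincar\'e's inequality on circular arcs bounds $r^{-2}\psi$ and $r^{-1}\nabla\psi$ by $\nabla^2\psi$ in $L^2$ of this region. Thus $\zeta\psi$ is admissible for the other problem, and its energy exceeds that of the minimizer by at most a factor $1+C/|\ln\delta|$. We conclude that
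\[
\langle\Lambda(ut),ut\rangle=\big(1+O(1/|\ln\delta|)\big)\,\mathcal E(u).
\]
Polarization proves the assertion for $H_0$, since $\kappa=0$ on the edges.

It remains to estimate $R$. Put $e_\alpha=\|\nabla U\alpha\|_{L^2}+\|\nabla W\alpha\|_{L^2}$. Nondegeneracy and the embedding $H^1\subset L^4$ give $\|v'-U\alpha\|_{H^1}\le C\|U\alpha\|_{L^4}$ and $\|\lambda'\|_{H^1}\le Ce_\alpha$. By H\"older's inequality,
\[
|\langle R\alpha,\alpha\rangle|=2\rho\Big|\int_\Omega v'\cdot e(W\alpha)v+U\alpha\cdot\big(e(\lambda')v+e(\lambda)v'\big)\,dx\Big|\le C\|U\alpha\|_{L^4}\,e_\alpha .
\]
As $\delta\to0$, every weak $H^1$ limit of fields $U\alpha/\|\nabla U\alpha\|_{L^2}$ is a Stokes flow with zero boundary values, hence zero. By Rellich's theorem, $\|U\alpha\|_{L^4}=o(1)e_\alpha$ uniformly in $\alpha$.
\end{proof}

For large $|\omega|$, both $\ell_\pm(\omega)$ equal $2|\omega|$ up to exponentially small terms. The smooth symbol is therefore recovered for waves which are short compared with their distance from the corner. For longer waves the angle matters.

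\begin{example}
Consider a sharp edge, $h=\pi-\epsilon$, in a symmetric Stokes flow with $v_\infty=a$. Then $\lambda=v-a$, $q=p$ and $c=b$. Let $k+1$ be the smallest positive root of $\sin2zh=z\sin2h$, so that $k=-\frac12+\frac\epsilon\pi+O(\epsilon^2)$. Assume that the leading corner singularity is present, that is, $\Delta\Phi=Kr^k\sin k\varphi+o(r^k)$ with $K\ne0$, in a sense that allows one differentiation. From $b=\Delta\Phi$ and $p_s=\mu\,\partial_n\Delta\Phi$ we get $r\,p_s/b\to-\mu k\cot kh$ on both edges. For fixed $u$ and $\alpha_\delta=u(\cdot/\delta)/b$, Theorem~\ref{th:corner} gives
\[
\langle H\alpha_\delta,\alpha_\delta\rangle\to2\mu\sum_\pm\int(\ell_\pm-k\cot kh)|\hat u_\pm|^2d\omega,\qquad\|\alpha_\delta\|_{L^2}\to0 .
\]
Here $k\cot kh=\frac34\epsilon+O(\epsilon^2)$, while $\ell_-(0)=4\sin^2h/(2h-\sin2h)=O(\epsilon^2)$. For small $\epsilon$, the limit is negative if $u_+=0$ and $\hat u_-$ is concentrated near $0$. So $H$ is unbounded below, and no constant shift makes it positive.
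\end{example}

\section{The spectrum of the Hessian}\label{sec:spec}

We return to smooth surfaces and consider the Stokes drag, $\rho=0$ and $v_\infty=a$. Then
\begin{equation}\label{eq:stokes}
H\alpha=2\mu\,b\cdot\Lambda(\alpha b)+m\alpha,\qquad m=2b\cdot\nabla p-2\mu\kappa|b|^2 .
\end{equation}
This operator is bounded below, and we identify it with its Friedrichs extension in $L^2(\Gamma)$. If $b$ has no zeros, $H$ is elliptic and its spectrum is discrete, as the interpretation of the symbol in \cite{KSG} suggests. However, $\beta_2$ vanishes at the stagnation points $b=0$. For $d=3$ such points exist on every surface other than a torus, since $b$ is tangential.

\begin{theorem}\label{th:spec}
Suppose that $b$ vanishes somewhere, but not identically. Then the essential spectrum of $H$ is $[0,\infty)$. If $d=2$ and all zeros $s_j$ of $b$ are simple, the number of eigenvalues below $-\epsilon$ is
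\begin{equation}\label{eq:count}
\frac1\pi\sum_j|\gamma_j|\,\ln\frac1\epsilon+O(1)\quad\text{as }\epsilon\to0,\qquad\gamma_j=\frac{p_s(s_j)}{2\mu\,b_s(s_j)} .
\end{equation}
\end{theorem}

\begin{proof}
By \eqref{eq:energy}, the trace theorem and $|m|\le C|b|$, we have for every $\epsilon>0$
\[
\langle(H+\epsilon)\alpha,\alpha\rangle\ge C^{-1}\|\alpha b\|_{H^{1/2}}^2-C_\epsilon\|\alpha b\|_{L^2}^2 .
\]
The right side is nonnegative on a subspace of finite codimension. Hence the essential spectrum lies in $[0,\infty)$.

Conversely, let $z>0$. Choose points $x_j$ converging to a zero of $b$ with $\delta_j=|b(x_j)|>0$. In a chart around this zero, choose $\xi_j$ such that the principal symbol $\beta_2|\xi|$ equals $z$ at $(x_j,\xi_j)$. Then $|\xi_j|$ is comparable to $\delta_j^{-2}$. Put $\alpha_j=\phi_je^{i\xi_j\cdot x}$, where $\phi_j$ is a fixed bump function, centered at $x_j$, scaled to the width $\delta_j^{3/2}$ and normalized in $L^2$. On its support $|b|\le C\delta_j$. In Cartesian components,
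\[
H\alpha_j=2\mu\sum_{k,l}\big(\Lambda_{kl}(b_kb_l\alpha_j)+[b_k,\Lambda_{kl}](b_l\alpha_j)\big)+m\alpha_j .
\]
The commutators are bounded, so the last two terms are $O(\delta_j)$ in $L^2$. Any $A\in\Psi^1$ with principal symbol $a_1$ satisfies
\[
\|(A-a_1(x,\xi))(\phi e^{i\xi\cdot x})\|_{L^2}\le C\|\phi\|_{H^1},\qquad|\xi|\ge1,
\]
for $\phi$ supported in a fixed compact part of the chart. This follows from Taylor's formula in $\xi$ and the Calder\'on--Vaillancourt theorem. In our case $\|b_kb_l\phi_j\|_{H^1}=O(\delta_j^{1/2})$. On the support of $\phi_j$, the principal symbol of $H$ at $\xi_j$ has an $x$-gradient $O(\delta_j|\xi_j|)$, so it equals $z+O(\delta_j^{1/2})$. Hence $(H-z)\alpha_j\to0$. The spectrum thus contains $(0,\infty)$, which proves the first assertion.

We turn to \eqref{eq:count}. The number in question is the index of $H+\epsilon$ on $C^\infty(\Gamma)$, that is, the maximal dimension of a subspace on which its form is negative definite. Put $u=b\alpha$. The least Dirichlet integral of a function $w$ on the flat cylinder $\Gamma\times(0,1)$ with $w(\cdot,0)=u$ is $\langle|D|\tanh|D|\,u,u\rangle$. By \eqref{eq:stokes} and Lemma~\ref{le:DN}, the value $\frac1{4\mu}\langle(H+\epsilon)\alpha,\alpha\rangle$ lies between the minima over these $w$ of the forms
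\[
\mathfrak q_\pm(w)=\int_{\Gamma\times(0,1)}|\nabla w|^2+\int_\Gamma\Big(\frac{p_s}{2\mu b}+\frac\epsilon{4\mu b^2}\pm C\Big)w(s,0)^2\,ds .
\]
Let $L=\ln(1/\epsilon)$. Near $s_j$ we write $\gamma=\gamma_j$ and use the conformal coordinates $s-s_j+iy=e^{-\tau+i\varphi}$, $\tau>\tau_0$, $0<\varphi<\pi$. This half-disc contributes
\[
\int_{\tau_0}^\infty\|w_\tau\|_{L^2(0,\pi)}^2+\mathfrak a(w)+r_0\,w(\tau,0)^2+r_\pi\,w(\tau,\pi)^2\,d\tau,
\]
where $\mathfrak a(w)=\int_0^\pi w_\varphi^2\,d\varphi+\gamma(w(0)^2-w(\pi)^2)$ and
\[
C^{-1}e^{\tau-L}-Ce^{-\tau}\le r_0,\,r_\pi\le Ce^{\tau-L}+Ce^{-\tau}.
\]
The form $\mathfrak a$ is known from Robin problems with a coefficient $1/s$ \cite{Berry,Nazarov}. It has the eigenvalue $-\gamma^2$, with a normalized eigenfunction $\phi_0$ proportional to $e^{\gamma\varphi}$. Its other eigenvalues are $k^2$, $k\ge1$, with eigenfunctions $k\cos k\varphi+\gamma\sin k\varphi$.

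For the lower bound, take $w=f(\tau)\phi_0(\varphi)$ with $f\in C_c^\infty(\tau_0,L)$. Then $\alpha=w(\cdot,0)/b$ is smooth and determines $f$, and
\begin{equation}\label{eq:low}
\mathfrak q_+(w)\le\int_{\tau_0}^Lf_\tau^2-(\gamma^2-Ce^{-\tau}-Ce^{\tau-L})f^2\,d\tau .
\end{equation}
The half-discs are disjoint, so the indices of these forms add up.

For the upper bound, we decouple $\mathfrak q_-$ along the arcs $\tau=\tau_0$ and $\tau=L+C_1$. Outside the half-discs, it is bounded below by a Robin form with bounded coefficient independent of $\epsilon$, whose index is finite. For $\tau>L+C_1$ it is nonnegative if $C_1$ is large, since then $r_0,r_\pi\ge|\gamma|$. In between, write $w=f\phi_0+w^\perp$ with $w^\perp(\tau,\cdot)\perp\phi_0$. Then $\mathfrak a(w)=-\gamma^2f^2+\mathfrak a(w^\perp)$ and $\mathfrak a(w^\perp)\ge C^{-1}\|w^\perp\|_{H^1(0,\pi)}^2$. If $\tau_0$ is fixed large enough, this absorbs the boundary terms $-Ce^{-\tau}(w^\perp)^2$. What remains is at least
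\begin{equation}\label{eq:up}
\int_{\tau_0}^{L+C_1}f_\tau^2-(\gamma^2+Ce^{-\tau})f^2\,d\tau .
\end{equation}

Both \eqref{eq:low} and \eqref{eq:up} belong to equations $f_{\tau\tau}+(\gamma^2+r)f=0$ with $\int|r|\,d\tau\le C$. For $\gamma\ne0$, the Pr\"ufer angle satisfies $\vartheta_\tau=|\gamma|+|\gamma|^{-1}r\sin^2\vartheta$. By Sturm's oscillation theorem, both indices are $|\gamma|L/\pi+O(1)$. For $\gamma=0$ only the upper bound is needed. It is $O(1)$ because $f_{\tau\tau}+Ce^{-\tau}f=0$ is non-oscillatory.
\end{proof}

By Oswatitsch's formula \cite{Osw}, the dividing streamline at $s_j$ meets the wall at an angle $\vartheta_j$ with $\cot\vartheta_j=-p_s/(3\mu b_s)$. Thus $|\gamma_j|=\frac32|\cot\vartheta_j|$. In the planar setting of Theorem~\ref{th:spec}, the Hessian has infinitely many negative eigenvalues exactly when some dividing streamline is not perpendicular to the obstacle.

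\section{Construction of a pseudo-differential preconditioner}\label{sec:prec}

For smooth planar obstacles, Theorem~\ref{th:plane} suggests the symmetric operator
\[
B=2\mu\big(b|D|c+c|D|b\big)+\beta_1+(1+|D|)^{-1}\beta_3(1+|D|)^{-1}.
\]
Applying it requires only multiplications and Fourier transforms on $\Gamma$. For a finite-dimensional design space $Y\subset H^1(\Gamma)$, let $B_Y$ and $H_Y$ be the Galerkin restrictions with respect to $L^2(\Gamma)$, and let $\eta$ be a regularization parameter.

\begin{corollary}
If $\|(B_Y+\eta)^{-1}\|\le1/\delta$, then the $k$-th singular value of $(B_Y+\eta)^{-1}(H_Y+\eta)-I$ is at most $C\delta^{-1}k^{-3}$. For $\rho=0$ it is at most $C_l\delta^{-1}k^{-l}$ for every $l$. The constants do not depend on $Y$, $\eta$ or $\delta$.
\end{corollary}

\begin{proof}
The operator equals $(B_Y+\eta)^{-1}(H-B)_Y$. By Theorem~\ref{th:plane}, $(H-B)(1+|D|)^l$ is bounded for $l=3$, and for every $l$ if $\rho=0$. The singular values of $(1+|D|)^{-l}$ are $O(k^{-l})$, and restriction to $Y$ does not increase singular values.
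\end{proof}

Hence the number of eigenvalues of the preconditioned Hessian outside any neighborhood of $1$ is bounded independently of the mesh, even in the presence of stagnation points. If $bc\ge0$, the hypothesis holds for all $Y$ once $\eta$ is large, by the sharp G\aa rding inequality. For the Stokes drag one has $B\ge\min\beta_1$, so the shift $\eta=\delta-\min\{0,\min\beta_1\}$ used in \cite{KSG} suffices.

\section{Summary and Outlook}

We have determined the two leading terms of the Hessian symbol for nondegenerate Navier--Stokes flows in every dimension. In the plane, we obtained the complete Stokes symbol, the first convective term and the Mellin symbol at a corner. These formulas describe the essential and the negative spectrum caused by stagnation points, and they yield a preconditioner with mesh-independent eigenvalue clustering.

The spectral results are restricted to the Stokes drag, where $b=c$. In convective flows the zeros of $b$ and $c$ may separate, so that $\beta_2$ changes sign. This case, as well as edges and conical tips in three dimensions, remains to be studied. The preconditioner has not been tested numerically.

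\end{document}
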